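# Non-Euclidean Stochastic Optimization Needs a Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers that follow a non-Euclidean norm, such as Signum and Muon, store an average of past gradients and pass it through a nonlinear map. We prove that some such buffer is necessary. Our lower bounds cover every method that transforms gradients one at a time, adds the results, and computes $S$ further bits per step. For $\ell_p$ and Schatten-$p$ norms with $1<p\le\infty$ and $p\neq2$, we determine the state needed for dimension-free convergence. It is linear in the number of parameters for $p>2$, which includes the sign and spectral geometries. For $p<2$ it is the Dvoretzky dimension of the dual norm, up to a logarithm. With polynomially less state, even constant accuracy on a convex problem takes polynomially many steps. For $\ell_2$-sums of an arbitrary Banach space we find the exact price of bounded state: with $\mathfrak p$th-moment noise, the optimal Hilbert-space complexity is multiplied by $\Theta(D^{(2\mathfrak p-1)/(\mathfrak p-1)})$, where $D$ is the Banach–Mazur distance to Hilbert space. Bounded state therefore attains the optimal rate on these spaces exactly when they are isomorphic to Hilbert spaces.

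## 1 Momentum and Non-Euclidean Norms

Stochastic gradient descent minimizes a smooth function $F$ using unbiased gradient estimates $g_t$:
$$w_{t+1}=w_t-\eta g_t .$$
It remembers nothing except the iterate, and its convergence rate in a Hilbert space does not depend on the dimension. Heavy tails do not change this. If $g_t$ has a bounded $\mathfrak p$th moment, clipped SGD finds an $\epsilon$-critical point in the optimal $O(\epsilon^{-(3\mathfrak p-2)/(\mathfrak p-1)})$ steps [1].

Cutkosky and Mehta [2] obtained this rate, up to logarithms and with high probability, in every Banach space with a 2-smooth dual. Their update is
$$m_t=(1-\alpha)m_{t-1}+\alpha\,\mathrm{clip}(g_t),\qquad w_{t+1}=w_t-\eta\, m_t^\sharp ,$$
where $m^\sharp$ is a unit vector with $\langle m,m^\sharp\rangle=\|m\|_\star$. They credited momentum for the extension: the map $\sharp$ is nonlinear, and averaging first controls the bias it creates. Signum [3] and Muon [4] have the same form, and sharp heavy-tailed rates for such methods are now known [5, 6]. However, the buffer $m_t$ is as large as the model. This has motivated factored [7], low-rank [8] and stateless [9] substitutes. Can any of them keep the dimension-free guarantee?

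The known negative results concern particular updates. SignSGD can fail to converge [10]. In a signal-plus-noise model, orthogonalizing after momentum recovers the signal better than orthogonalizing before it [11]. Muon can be separated from SGD [12]. Closest in spirit, Levy and Duchi [13] show that linearly preconditioned methods are suboptimal for convex problems over $\ell_p$ balls with $p<2$. None of these results excludes a well-chosen nonlinear update with little or no state. We exclude all such updates, in two settings.

First, we consider $\ell_p^d$ and the $d\times d$ Schatten class $\mathcal S_p^d$. The number of bits of state needed to reach a small constant accuracy in a number of steps independent of $d$ is:

| | $1<p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|
| $\ell_p^d$ | $\tilde\Theta(d^{2-2/p})$ | $0$ | $\Theta(d)$ |
| $\mathcal S_p^d$ | $\tilde\Theta(d^{3-2/p})$ | $0$ | $\Theta(d^2)$ |

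In particular, no state of $o(d^2)$ bits gives a dimension-free guarantee in the geometry of Muon. The cause is a version of the two-envelope paradox [14]. When $p\ne2$, a sample $g$ can be an almost unbiased estimate of a gradient $\mu$, with comparable norm, even though $\mathbb E[\mu\mid g]=0$.

Second, we consider many blocks of parameters, each carrying an arbitrary norm at distance $D$ from Hilbert space. Here we give matching bounds on the rate. For $\mathfrak p=2$ the optimal complexity with bounded state is $\Theta(D^3L\Delta G^2\epsilon^{-4})$, and a clipped heavy-ball method attains it. The usual norm-equivalence argument gives $D^4$ (see [5]). The rate of [2] depends on the norm only through the smoothness constant of its dual, which can stay bounded while $D\to\infty$.

**Paper Organization:** Section 1.1 defines the model. Section 2 states the main probabilistic tool. Sections 3 and 4 treat the two settings above, and the appendices contain the remaining proofs.

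### 1.1 Setup and assumptions

Let $\mathcal B$ be a real Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. Euclidean and Frobenius norms are written $|\cdot|$. Fix $\mathfrak p\in(1,2]$ and put $\mathfrak q=\mathfrak p/(\mathfrak p-1)$. A *problem* is a function $F$ and an oracle $g(w,z)$ with
$$\|\nabla F(w)-\nabla F(w')\|_\star\le L\|w-w'\|,\qquad F(0)-\inf F\le\Delta,$$
$$\mathbb E_z\, g(w,z)=\nabla F(w),\qquad \mathbb E_z\|g(w,z)\|_\star^{\mathfrak p}\le G^{\mathfrak p}.$$
At step $t$ the optimizer receives $g_t=g(w_t,z_t)$, where the $z_t$ are i.i.d. Clipping $g_t$ to norm $\tau$ changes its mean by at most $G^{\mathfrak p}\tau^{1-\mathfrak p}$.

An **$S$-bit optimizer** has an unlimited random seed $\omega$ and starts at $w_1=0$. At step $t$ it computes a string $s_t\in\{0,1\}^S$ as an arbitrary function of the entire history, and sets
$$w_{t+1}=\sum_{i\le t}\phi_{t,i}(g_i;\,s_1,\dots,s_t,\omega).\tag{1}$$
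The maps $\phi_{t,i}$ are measurable and otherwise arbitrary. In particular, they need not be bounded.

This includes every *streaming* optimizer, meaning one that computes its increment and its next $S$-bit state from the current gradient, the current state and fresh randomness. It also gives several things for free. With $S=0$ it allows any transformation of single gradients, followed by linear momentum, weight decay and iterate averaging. Trust ratios, factored statistics and low-rank states cost only the bits needed to write them down.

What (1) charges for is a nonlinear function of several gradients. This includes nonlinear use of an accumulated batch, or of the iterate itself as in mirror descent. Some charge for reading the iterate is unavoidable, since a buffer could be hidden in its low-order digits.

Let $T_S(\epsilon)$ be the least $T$ for which some $S$-bit optimizer guarantees $\frac1T\sum_{t\le T}\mathbb E\|\nabla F(w_t)\|_\star\le\epsilon$ on every problem. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines, and subscripts indicate dependence.

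## 2 Blind Gradients

Our hard problems depend on a hidden random parameter $\vartheta$. Let $\mu=\mu(\vartheta)$ lie in a finite-dimensional Euclidean space. Let $g$ be a sample whose law depends on $\vartheta$, and let $\nu$ be its marginal law. For $\theta\in(0,1]$, we say that $g$ is **$(\varsigma,\theta)$-blind to $\mu$** if

- **(B1)** $\mathbb E[e^{\langle\mu,v\rangle}\mid g]\le e^{\varsigma^2|v|^2/2}$ for all $v$;
- **(B2)** $\mathbb E[\Pr(g\in A\mid\vartheta)^2]\le\nu(A)^{1+\theta}$ for all measurable $A$.

By (B1), no function of one sample aligns with $\mu$. A sum of such functions might still do so, because large terms could cancel and leave an informative remainder. The following Lemma uses (B2) to rule this out at all scales at once.

**Lemma 1.** *Let $g_1,\dots,g_T$ be independent given $\vartheta$, each $(\varsigma,\theta)$-blind to $\mu$. Let $w=\sum_t\phi_t(g_t)$ for fixed measurable maps $\phi_t$. For every integer $H\ge1$, with probability at least $1-6Te^{-\theta H/5}$,*
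$$|\langle\mu,w\rangle|\le 258\,\varsigma\,\theta^{-1}T^{3/2}\sqrt H\;|w| .$$

Blindness is easy to check for independent blocks. To *mask* a block means to multiply it by an independent uniform element of $\{0,2\}$, which preserves its mean.

**Lemma 2.** *Suppose $(\vartheta,\mu,g)$ consists of independent blocks $(\vartheta^j,\mu^j,g^j)$, with the $\mu^j$ in orthogonal subspaces, $|\mu^j|\le\varsigma$ and $\mathbb E[\mu^j\mid g^j]=0$. Suppose each $g^j$ is masked and takes each of its values with probability at least $\lambda$, where $0<\lambda\le1/2$. Then $g$ is $(\varsigma,\theta)$-blind to $\mu$ with $\theta=1/(10\log(1/\lambda))$.*

Both Lemmas are proved in Appendix A.

## 3 $\ell_p$ and Schatten Norms

In this section $\mathcal B$ is $\ell_p^d$ or $\mathcal S_p^d$, with $1<p\le\infty$. We identify vectors with diagonal matrices, and set $q=p/(p-1)$, $\gamma=|1/p-1/2|$ and
$$k_\star=d^{\min(1,2/q)}\ \text{ for }\ell_p^d,\qquad k_\star=d^{1+\min(1,2/q)}\ \text{ for }\mathcal S_p^d .$$
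Up to constants depending on $p$, this is the Dvoretzky dimension of $\mathcal B^\star$, the largest dimension of a nearly Euclidean subspace [15].

For $p=\infty$, a moment bound on $\|g\|_\star$ alone does not yield dimension-free rates even with unlimited state [5, 6]. In that case we also require of every problem that
$$\operatorname{tr}\big(\mathbb E_z\,g(w,z)g(w,z)^\top\big)^{1/2}\le G.\tag{2}$$
For vectors this is the uncentered form of the coordinatewise noise condition of [3]. The left side is a norm of the random matrix $g$, namely the nuclear norm of the operator $v\mapsto g^\top v$ into $L_2$.

**Theorem 3.** *Let $p\ne2$, $\epsilon\le c\min(\gamma G,\sqrt{L\Delta})$ and*
$$T\le\frac12\Big(\frac{k_\star}{S+1}\Big)^{c_p}.$$
*For every $S$-bit optimizer there is a problem, with $F$ convex and $\|g(w,z)\|_\star\le G$ always, on which $\min_{t\le T}\|\nabla F(w_t)\|_\star\ge2\epsilon$ with probability at least $0.9$.*

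This threshold is attained. For $p>2$ an ordinary buffer suffices. For $p<2$ we store a few singular triplets of one gradient and use the next gradient as a preconditioner.

> **Algorithm 1: Sketch, then Precondition** ($1<p<2$)
>
> **Input:** learning rate $\eta$, clipping level $\tau$, integer $r$. Repeat:
> 1. Query at $w$ and clip to norm $\tau$. Let $\hat g=\sum_i\sigma_iu_iv_i^\top$ be the SVD of the result.
> 2. Draw $n=\lceil d^{2/q}\rceil$ indices i.i.d. with probabilities $P_i=\sigma_i^q/\|\hat g\|_q^q$. Store their $(\sigma_i,P_i,u_i,v_i)$.
> 3. Query $g'$ at $w$. Set $M=(g'g'^\top)^{1/2}/\|g'\|_q$ and $A=M^{q-2}$.
> 4. Let $A_i$ be the part of $A$ on the eigenspaces of $M$ whose eigenvalue $\lambda$ satisfies $\lfloor\log_2\lambda\rfloor\le\lfloor\log_2\sigma_i\rfloor+r$.
> 5. Subtract from $w$ the average of $\eta Z_i$ over the $n$ draws, where $Z_i=(\sigma_i/P_i)A_iu_iv_i^\top$. Make no move if $\hat g=0$ or $g'=0$.

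**Theorem 4.** *Fix $p\ne2$ and $\mathfrak p,L,\Delta,G,\epsilon$. There is a $C'$ independent of $d$ such that $T_S(\epsilon)\le C'$ whenever $S\ge C'k_\star$ (if $p>2$) or $S\ge C'k_\star\log(2d)$ (if $p<2$). A streaming optimizer achieves this.*

The required state jumps from zero to almost linear as $p$ leaves $2$. The next result explains the jump, and shows that the accuracy $c\gamma G$ in Theorem 3 is optimal up to a constant.

**Proposition 5.** *For every $\epsilon>8\gamma G$, $T_0(\epsilon)$ is bounded independently of $d$.*

Theorem 4 and Proposition 5 are proved in Appendix B. The lower bound starts from a finite two-envelope construction.

**Lemma 6.** *Let $p\ne2$ and $0<\delta\le1/4$. There are $N\le\delta^{-C_p}$ and $x,y\in\mathbb R^N$ with $\|x\|_q=1$ and $\sum_iy_i=0$ such that:*

1. *$x$ has average zero on every level set of $y$;*
2. *the vector $\bar y$, obtained by averaging $y$ over each level set of $x$, satisfies $\|\bar y-x\|_q\le\delta$;*
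3. *$|y_i|\le64|x_i|/\gamma$ for all $i$.*

*Proof.* Let $b=2$ if $q<2$ and $b=1/2$ if $q>2$. Let $\kappa\in(\gamma/32,\gamma/16]$ be a power of two, and let $M=\lceil\gamma^{-1}\log_2(5/(\gamma\delta))\rceil$. Put $\alpha_0=\kappa$, $\alpha_M=0$, and $\alpha_k=\frac18+\kappa$ for $0<k<M$.

Draw a uniform sign $s$. Independently draw $k\in\{0,\dots,M\}$ with probabilities satisfying $\pi_{k+1}=8\alpha_k\pi_k/b^2$. Set $X=s\kappa b^k$ and
$$Y=\begin{cases}sb^k&\text{with probability }\alpha_k,\\ -sb^{k-1}&\text{with probability }b/8,\text{ if }k\ge1,\\ 0&\text{otherwise.}\end{cases}$$
Then $|Y|\le2|X|/\kappa$. For $k<M$,
$$\mathbb E\big[X\mathbf 1_{Y=b^k}\big]=\tfrac12\kappa b^k\big(\pi_k\alpha_k-\pi_{k+1}b^2/8\big)=0 .$$
By symmetry, $\mathbb E[X\mid Y]=0$ and $\mathbb EY=0$.

In the other direction, $\mathbb E[Y\mid X]$ equals $X$ if $k<M$ and $-X/(8\kappa)$ if $k=M$. Since $|q-2|=2q\gamma$, successive terms of $\sum_k\pi_kb^{qk}$ have ratio
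$$8\alpha_kb^{q-2}\le(1+\gamma/2)2^{-2q\gamma}\le2^{-q\gamma}.$$
Hence $\|\mathbb E[Y\mid X]-X\|_{L_q}\le(5/\gamma)2^{-\gamma M}\|X\|_{L_q}\le\delta\|X\|_{L_q}$.

All the probabilities are rational, with a common denominator $N\le2^{C_pM}$. List $N$ equally likely values of $(X,Y)$ and rescale. ∎

We now hide this pair with a random symmetry. Let $\beta=\max(1,d^{1/q-1/2})$, so that $\|v\|_\star\le\beta|v|$ and $|w|\le\beta\|w\|$.

**Lemma 7.** *Let $p\neq 2$, $\delta\le1/4$ and $d\ge\delta^{-C_p}$. There is a triple $(\vartheta,\mu,g)$ with*
$$\|\mu\|_\star=1,\qquad \|g\|_\star\le C/\gamma,\qquad \|\mathbb E[g\mid\vartheta]-\mu\|_\star\le\delta,$$
*such that $g$ is $(\varsigma,\theta)$-blind to $\mu$ with $\theta\ge\delta^{C_p}$ and $\varsigma\beta\le\delta^{-C_p}k_\star^{-1/2}$. If $p=\infty$, then also $\operatorname{tr}(\mathbb E[gg^\top\mid\vartheta])^{1/2}\le C$.*

*Proof for $\ell_p^d$.* Use $m=\lfloor d/N\rfloor$ blocks of length $N$. Let $\vartheta^j$ be a uniform permutation, and set $\mu^j=m^{-1/q}x\circ\vartheta^j$. To sample $g^j$, draw $\pi$ uniformly among the permutations with $x\circ\pi=x\circ\vartheta^j$, and mask $m^{-1/q}y\circ\pi$.

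Then $\mathbb E[g^j\mid\vartheta]=m^{-1/q}\bar y\circ\vartheta^j$, and $|g_i|\le128|\mu_i|/\gamma$ in every coordinate. This gives the norm bounds. Marginally $\pi$ is uniform and $\mu^j=m^{-1/q}x\circ\pi$, so $\mathbb E[\mu^j\mid g^j]=0$. Apply Lemma 2 with $\varsigma=m^{-1/q}\sqrt N$ and $\lambda=1/(2N!)$. ∎

The matrix case uses rotations in place of permutations and is proved in Appendix B.

*Proof of Theorem 3.* Apply Lemma 7 with $\delta=1/(20T)$. Put
$$H=\lceil C(S+1)T/\theta\rceil,\qquad \Lambda=258\,\varsigma\,\theta^{-1}T^{3/2}\sqrt H .$$
Then $\Lambda\beta\le(2T)^{C_p}\sqrt{(S+1)/k_\star}$, and $k_\star\le d^2$. So for small $c_p$ the hypothesis on $T$ gives both $\Lambda\beta\le\delta$ and the dimension condition of Lemma 7.

Define
$$u(w)=\langle\mu,w\rangle-\sqrt{1+\Lambda^2|w|^2},\qquad F=h\circ u,$$
where $h(u)$ equals $\frac12-u$ for $u\le0$, equals $\frac12(1-u)^2$ on $[0,1]$, and vanishes for $u\ge1$. Since $u$ is concave and $h$ is convex and nonincreasing, $F$ is convex. We have $F\ge0$, $F(0)=3/2$ and $\|\nabla u-\mu\|_\star\le\delta$. The smoothness constant of $F$ is at most $(1+\delta)^2+\delta^2\le2$.

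Write $\bar g=\mathbb E[g\mid\vartheta]$. The oracle returns
$$(h'(u)+1)\nabla u-\begin{cases}\text{a fresh sample }g&\text{with probability }1-\delta,\\ \bar g+(\nabla u-\bar g)/\delta&\text{with probability }\delta.\end{cases}$$
Its mean is $h'(u)\nabla u=\nabla F$. Since $\|\nabla u-\bar g\|_\star\le2\delta$, its norm is at most $C/\gamma$. For $p=\infty$ it satisfies (2) with an absolute constant, by the triangle inequality.

Fix $\omega$ and draw the samples $\tilde g_1,\dots,\tilde g_T$ in advance. For each $t\le T$ and each fixed sequence of strings, consider the vector (1) formed from $-\tilde g_1,\dots,-\tilde g_t$. There are at most $T2^{ST}$ such vectors. By Lemma 1 and the choice of $H$, with probability at least $0.95$ all of them satisfy $\langle\mu,w\rangle\le\Lambda|w|$, and hence $u(w)<0$. With probability at least $0.95$ the second branch of the oracle is never used.

On both events, induction shows that $u(w_t)<0$ and $g_t=-\tilde g_t$ for every $t\le T$. Thus $\|\nabla F(w_t)\|_\star\ge1-\delta$ throughout. By averaging, this has probability at least $0.9$ for some fixed $\vartheta$.

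Finally, replace $F$ by
$$w\mapsto(\epsilon_1^2/L_1)\,F(L_1w/\epsilon_1).\tag{3}$$
This multiplies gradients by $\epsilon_1$ and the smoothness constant by $L_1$, and the class (1) is invariant under such rescaling. Take $\epsilon_1=3\epsilon$ and $L_1=L/2$. ∎

## 4 Arbitrary Norms

Let $\mathcal X$ be any nonzero Banach space. Let $\mathcal B=\ell_2(\mathcal X)$ be the space of sequences of blocks $w^j\in\mathcal X$, with $\|w\|^2=\sum_j\|w^j\|^2$. Let $D\in[1,\infty]$ be the infimum of the $D'$ for which some Hilbert norm on $\mathcal X$ satisfies $\|w\|\le|w|\le D'\|w\|$. The space $\mathcal B$ has the same $D$.

When $D<\infty$ we may ignore the given norm and run the following method in a Hilbert norm. Its momentum is used only linearly, so it is a $0$-bit optimizer.

> **Algorithm 2: Clipped Heavy Ball**
>
> **Input:** $\eta,\alpha,\tau$. Set $m_1=0$. For $t=1,\dots,T$:
> 1. Clip $g_t$ to Hilbert norm $\tau$, obtaining $\hat g_t$.
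> 2. Set $w_{t+1}=w_t-\eta m_t$ and $m_{t+1}=(1-\alpha)m_t+\alpha\hat g_t$.

No optimizer with bounded state does better.

**Theorem 8.** *Fix $\mathcal X,\mathfrak p,L,\Delta,G$. If $D<\infty$, then for all sufficiently small $\epsilon$ and all finite $S\ge0$,*
$$c_{\mathfrak p}\,D^{1+\mathfrak q}\,\frac{L\Delta}{\epsilon^2}\Big(\frac G\epsilon\Big)^{\mathfrak q}\;\le\; T_S(\epsilon)\;\le\; C_{\mathfrak p}\,D^{1+\mathfrak q}\,\frac{L\Delta}{\epsilon^2}\Big(\frac G\epsilon\Big)^{\mathfrak q}.$$
*If $D=\infty$, then $\epsilon^{2+\mathfrak q}\inf_ST_S(\epsilon)\to\infty$ as $\epsilon\to0$.*

**Corollary 9.** *Finite-state optimizers attain the rate $O(\epsilon^{-(3\mathfrak p-2)/(\mathfrak p-1)})$ on $\ell_2(\mathcal X)$ if and only if $\mathcal X$ is isomorphic to a Hilbert space.*

With the other parameters fixed, the hard problem uses $O(S+1)$ blocks. The lower bound therefore applies to any state that is sublinear in the number of blocks.

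For example, take $\mathcal X=\ell_p^n$ with $1<p<2$, and $\mathfrak p=2$. The dual of $\mathcal B$ is 2-smooth uniformly in $n$, so the rate of [2] is independent of $n$. Bounded state costs a factor of order $n^{3/p-3/2}$.

### 4.1 Proof of the upper bound

Saving one factor of $D$ over norm equivalence is suggested by the online-to-non-convex conversion of [16]. We give a direct argument.

After doubling $D$ if necessary, we have $\|w\|\le|w|\le D\|w\|$, and hence $|g|\le\|g\|_\star\le D|g|$. Set
$$b=\frac{\epsilon}{9D},\quad\alpha=\Big(\frac bG\Big)^{\mathfrak q},\quad\tau=G\alpha^{-1/\mathfrak p},\quad\eta=\frac{\alpha D}L,\quad T=\Big\lceil\frac{\Delta}{\eta b^2}\Big\rceil .$$
This $T$ has the claimed order. In the Hilbert norm, $\hat g_t$ has conditional bias at most $b$ and conditional second moment at most $G^{\mathfrak p}\tau^{2-\mathfrak p}=b^2/\alpha$.

For small $\epsilon$, both $\alpha$ and $L\eta$ are at most $1/2$. Let $E_t=F(w_t)+\frac{\eta}{2\alpha(1-\alpha)}|m_t|^2$. When we expand $E_{t+1}$, the terms $\eta\langle\nabla F(w_t),m_t\rangle$ cancel. Conditionally on the past,
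$$\mathbb E[E_{t+1}]-E_t\le\eta\big(-|m_t|^2+b^2+b|m_t|+\tfrac{L\eta}2|m_t|^2\big)\le\eta\big(2b^2-\tfrac12|m_t|^2\big).$$
Summing gives $\frac1T\sum_t\mathbb E|m_t|^2\le6b^2$, so $\frac1T\sum_t\mathbb E|m_t|\le3b$.

Write $\nabla_t=\nabla F(w_t)$. Unrolling the recursion for $m_t$ gives
$$\nabla_t=m_t+(1-\alpha)^{t-1}\nabla_1+\sum_{i<t}(1-\alpha)^{t-1-i}\big[(\nabla_{i+1}-\nabla_i)+\alpha(\nabla_i-\hat g_i)\big].$$
Take dual norms and expectations, and average over $t$. The first two terms contribute at most $3Db$ and $G/(\alpha T)$. The gradient differences contribute at most $3L\eta b/\alpha=3Db$. The last sum is a bias plus a martingale, each of expected Hilbert norm at most $b$, so it contributes at most $2Db$. The total is $8\epsilon/9+G/(\alpha T)$, which is at most $\epsilon$ for small $\epsilon$. ∎

### 4.2 Proof of the lower bound

We use a chain whose links are revealed one at a time by rare oracle outcomes, following [17, 18]. Our chain is $D$ times longer than the usual one, and each link is hidden $D^{\mathfrak q}$ times longer. To fit it within the budget $\Delta$, we need a chain on which only a small fraction of the links can be active at once. It is constructed in Appendix C.

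**Lemma 10.** *Let $J\ge D\ge1$ with $J$ an integer, and let $A$ be a power of two that is large enough in terms of $J$. There are $K\ge JA$ and a smooth $\Phi:\mathbb R^K\to\mathbb R$ with $\|\nabla\Phi\|_\infty\le C$ such that:*

1. *If $k\le K$ and $y_j=0$ for all $j\ge k$, then $\partial_j\Phi(y)=0$ for $j>k$, and $\frac1{10}\le|\nabla\Phi(y)|\le C\sqrt A$.*
2. *The function*
$$\Psi(y,r)=\frac{CJA+\Phi(y)}D+\sum_k\partial_k\Phi(y)\tanh r_k$$
*satisfies $0\le\Psi\le2CJA/D$, $|\nabla\Psi|\le C\sqrt A$ and $\|\nabla^2\Psi\|_{\rm op}\le C$.*
3. *$\langle\nabla\Psi(x),x\rangle$, $\nabla^2\Psi(x)x$ and $\langle\nabla^2\Psi(x)x,x\rangle$ are bounded on $\mathbb R^{2K}$.*

**Hidden directions.** We use a classical criterion [19, Theorem 2.4]. The distance of a Banach space from Hilbert space is the least $D$ such that $\sum\|u_i\|^2\le D^2\sum\|v_i\|^2$ whenever two finite families satisfy $\sum f(u_i)^2\le\sum f(v_i)^2$ for every functional $f$.

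Apply this to $\mathcal X^\star$, which has the same distance as $\mathcal X$. Take nearly extremal families, and add vectors to the first until the two quadratic forms agree. After padding with zeros and attaching random signs, we obtain symmetric, finitely supported random vectors $u,v\in\mathcal X^\star$ with equal covariances and
$$\mathbb E\|v\|_\star^2=1,\qquad\mathbb E\|u\|_\star^2=D_0^2 .$$
Here $D_0\ge\max(1,D/2)$ if $D<\infty$, and $D_0$ is as large as we like otherwise. It suffices to prove the bound with $D_0$, which we now call $D$.

Take $K$ disjoint groups of $m$ blocks. On group $k$, let $U_k$, $V_k$ and $V_k'$ consist of independent copies of $u/\sqrt m$, $v/\sqrt m$ and $v/\sqrt m$ respectively. Together these form $\vartheta$. Define
$$\mu_k=U_k+\sqrt2V_k+V_k',\qquad a_k=U_k-\sqrt2V_k+V_k',$$
$$\zeta_k=U_k-V_k',\qquad\xi_k=\mu_k-\zeta_k=\sqrt2V_k+2V_k'.$$
Since $u$ and $v$ have equal covariances,
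$$\zeta_k\text{ is uncorrelated with }\mu_k\text{ and }a_k,\qquad\xi_k\text{ is uncorrelated with }a_k.\tag{4}$$
Jensen's inequality gives $\mathbb E\|\mu_k\|_\star^2\ge D^2$. By the law of large numbers, for large $m$ we have with probability at least $0.99$, for all $k$,
$$\|V_k\|_\star,\|V_k'\|_\star\le2,\qquad\|U_k\|_\star\le2D,\qquad\|\mu_k\|_\star\ge D/2.\tag{5}$$
We define the problem for those $\vartheta$ that satisfy (5).

**The function.** All the vectors above lie in a fixed finite-dimensional subspace of $\mathcal B^\star$, so only a finite-dimensional quotient of $\mathcal B$ matters. Give this quotient a Euclidean norm $|w|\le\|w\|$, by taking the $\ell_2$-sum of one fixed Euclidean norm over the blocks. For small $\lambda>0$ set
$$\mathcal Aw=\big(\langle\xi_k,w\rangle,\ \langle\zeta_k,w\rangle/D\big)_{k\le K},\qquad\rho=\sqrt{1+\lambda^2|w|^2},$$
$$x=(y,r)=\mathcal Aw/\rho,\qquad F(w)=\rho\,\Psi(x).$$
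By (5), $|\mathcal Aw|\le C\|w\|$. With $R=\Psi(x)-\langle\nabla\Psi(x),x\rangle$, differentiation gives
$$\nabla F=\mathcal A^*\nabla\Psi(x)+R\nabla\rho,\qquad\nabla^2F[h,h]=\rho^{-1}\nabla^2\Psi(x)[h',h']+R\nabla^2\rho[h,h],$$
where $h'=\mathcal Ah-\langle\nabla\rho,h\rangle x$. The first two derivatives of $\rho$ are bounded by $\lambda$ and $\lambda^2$. So for small $\lambda$, Lemma 10 shows that $F$ is $C$-smooth, that $\|\nabla F\|_\star\le C\sqrt A$, and that $F(0)-\inf F\le CJA/D$.

Call $w$ *regular* if $|y_K|\le\lambda$ and $\|r\|_\infty\le\lambda$. For regular $w$, let $k=k(w)$ be the least index with $|y_j|\le\lambda$ for all $j\ge k$. Let $b$ be $\nabla\Phi(y_1,\dots,y_{k-1},0,\dots,0)$, rounded toward zero to multiples of $\lambda$. Since $\nabla\Psi(y,0)=(\nabla\Phi/D,\nabla\Phi)$ and $\xi_j+\zeta_j=\mu_j$,
$$\nabla F(w)=\frac1D\sum_{j\le k}b_j\mu_j+e,\qquad\|e\|_\star=O(\lambda).\tag{6}$$
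The implied constant depends on $\Psi$ but not on $m$. The $\mu_j$ have disjoint supports, so for small $\lambda$ every regular point has $\|\nabla F(w)\|_\star\ge1/30$.

**The oracle.** A vector $v\in[-B,B]^n$ has the following unbiased estimate: pick a coordinate $i$ uniformly, and output $\pm nBe_i$ with probabilities $(1\pm v_i/B)/2$. The probability of each output is *affine* in $v$.

Fix a basis for the span of the supports of $u$ and $v$. Let $\mathsf N$ apply this estimate independently in each block of a group, with a fixed $B=O(m^{-1/2})$, and then mask the block. Let $\mathsf M$ only mask each block. Then $\|\mathsf N(\mu_j)\|_\star$ and $\|\mathsf N(a_j)\|_\star$ are at most a constant $C_{u,v}\ge1$.

At a point that is not regular, the oracle returns the exact gradient. At a regular point it returns
$$\begin{cases}\frac2D\big(\sum_{j<k}b_j\mathsf N(\mu_j)+b_k\mathsf N(a_k)\big)&\text{with probability }1/2\quad\text{(common)},\\[2pt] \frac{2\sqrt2\,b_k}{D\pi}\,\mathsf M(V_k)&\text{with probability }\pi\quad\text{(rare)},\\[2pt] e/\sqrt\lambda&\text{with probability }\sqrt\lambda,\\ 0&\text{otherwise.}\end{cases}$$
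It is unbiased by (6), because $a_k+2\sqrt2V_k=\mu_k$. For small $\lambda$ its $\mathfrak p$th moment is at most $(CC_{u,v}\sqrt A)^{\mathfrak p}+(C/D)^{\mathfrak p}\pi^{1-\mathfrak p}+1$. This is at most $G_0^{\mathfrak p}$ provided that
$$G_0\ge C\,C_{u,v}\sqrt A,\qquad\pi=\big(C/(DG_0)\big)^{\mathfrak q}.\tag{7}$$

**Progress is slow.** Let $T\le K/(20\pi)$, and take $\lambda$ small enough that $T\sqrt\lambda\le0.01$. With probability at least $0.94$, the third branch never occurs and there are fewer than $K$ rare outcomes.

The other branches have finitely many *types*, given by the branch, $k$ and $b$. The number of types does not depend on $m$. Under the unconditioned law of $\vartheta$, Lemma 2 gives the following, with $\varsigma=O(m^{-1/2})$ and $\theta$ independent of $m$:

- every type is blind to every $\zeta_j$;
- common types with $k\le j$, rare types with $k<j$, and the zero type are blind to $\xi_j$.

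Indeed, in each case a block of the sample is either independent of the centered target block, or has likelihood affine in a vector that is uncorrelated with it by (4). Either way, the target block has conditional mean zero.

Fix $\omega$, and draw in advance one sample for each time and each type. Apply Lemma 1 to each $t$, each sequence of strings, each sequence of types, and each target to which all those types are blind. The number of cases does not depend on $m$, and its logarithm is $O(S+1)$. So for some $m=O(S+1)$, with probability at least $0.99$, all the resulting inner products are at most $\lambda^2|w|\le\lambda\rho$ in absolute value.

Assume all these events and (5). Let $n_t<K$ count the rare outcomes before time $t$. We claim that $w_t$ is regular and that $k(w_t)\le n_t+1$. This holds for $w_1=0$.

Suppose it holds before time $t$. Then every earlier common outcome had $k\le n_t+1$, and every earlier rare outcome had $k\le n_t$. All earlier types are therefore blind to every $\zeta_j$, and to $\xi_j$ for $j>n_t$. Hence $w_t$ has $\|r\|_\infty\le\lambda$ and $|y_j|\le\lambda$ for $j>n_t$, which proves the claim.

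By averaging, there is a fixed $\vartheta$ satisfying (5) for which, with probability at least $0.9$, all $T$ iterates have gradient norm at least $1/30$.

**Parameters.** Rescale by (3) with $\epsilon_1=60\epsilon$ and $L_1=cL$, so that $G_0=G/(60\epsilon)$. Let $A$ be the largest power of two with $JA\le cDL\Delta/\epsilon^2$. This enforces the bound $\Delta$. The first condition in (7) holds once $J$ is large in terms of $C_{u,v},D,L,\Delta,G$, regardless of $\epsilon$. Fix such a $J\ge D$.

For small $\epsilon$, Lemma 10 applies and $\pi\le1/4$. We conclude that
$$T_S(\epsilon)\ge\frac{JA}{20\pi}\ge c_{\mathfrak p}\frac{DL\Delta}{\epsilon^2}\Big(\frac{DG}\epsilon\Big)^{\mathfrak q}.$$
Only $m$ depended on $S$. ∎

## 5 Conclusion

In Hilbert space, the optimal rate for finding critical points needs no optimizer state. We have shown that this property characterizes Hilbert space, up to isomorphism, among the spaces $\ell_2(\mathcal X)$, and we have found the exact cost of bounded state for each of them. For $\ell_p$ and Schatten norms we have also determined how large the buffer must be. This turns the explanation of momentum proposed in [2] into a lower bound for a whole class of algorithms.

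Several questions remain. We have not optimized the exponent $c_p$, and a logarithm separates Theorems 3 and 4 when $p<2$. We do not know whether Corollary 9 holds with $\mathcal X$ in place of $\ell_2(\mathcal X)$. Finally, our bounds are worst-case, and it would be useful to know which additional properties of gradient noise make a small state sufficient.

## References

[1] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.

[2] A. Cutkosky, H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS, 2021.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[4] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[5] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560.

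[6] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

[7] N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. ICML, 2018.

[8] J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.

[9] C. Ma, W. Gong, M. Scetbon, E. Meeds. SWAN: SGD with normalization and whitening enables stateless LLM training. 2024.

[10] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[11] X. Li, Z. Zhang, W. Liu, H. Bao. Denoise first, orthogonalize later: Understanding momentum in Muon via spectral filtering. arXiv:2606.03899.

[12] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906.

[13] D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019. Extended version with C. Cheng, arXiv:1909.10455.

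[14] J. Broome. The two-envelope paradox. Analysis, 1995.

[15] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Mathematica, 1977.

[16] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[18] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[19] G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces.* AMS, 1986.

[20] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG, 2004.

[21] R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SoCG, 2006.

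[22] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[24] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[25] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

## A Proofs for Section 2

*Proof of Lemma 1.* The proof combines the hash functions of [20] with an idea from [21]: a noise operator does not preserve small cells.

For each $t$, draw $2^H$ *reference samples* from the marginal law of $g_t$, independently of everything else. Let $c_t$ be the point nearest to $\phi_t(g_t)$ among their images under $\phi_t$, and let $r_t=|\phi_t(g_t)-c_t|$. We will show that
$$\Pr\big[r_t>(64/\theta)|w|\big]\le2e^{-\theta H/5}.\tag{8}$$

First we deduce the Lemma from (8). Fix the reference samples. There are at most $2^{HT}$ candidates for $\sum_tc_t$, and $2^H$ candidates for each $\phi_t(g_t)-c_t$. Each candidate $v$ depends on at most one $g_t$. So (B1) gives $|\langle\mu,v\rangle|\le2\varsigma\sqrt{HT}\,|v|$ except with probability $2e^{-2HT}$. This holds for all candidates except with probability $4e^{-H}$, and in that case
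$$|\langle\mu,w\rangle|\le2\varsigma\sqrt{HT}\Big(\Big|\sum_tc_t\Big|+\sum_tr_t\Big)\le2\varsigma\sqrt{HT}\Big(|w|+2\sum_tr_t\Big).$$
Now apply (8) for each $t$.

To prove (8), fix $t$. Write $g=g_t$, $\phi=\phi_t$ and $r(g)=r_t$, and let $\nu$ be the law of $g$. Then $w=\phi(g)-x$, where $x$ is independent of $g$ given $\vartheta$. Let $g'$ be another conditionally independent copy of $g$, and let $P$ be the probability in (8). By Jensen's inequality, with probability at least $P^2$ the event in (8) holds for both $g$ and $g'$, with the same $x$ and the same reference samples. In that case
$$|r(g)-r(g')|\le|\phi(g)-\phi(g')|<\theta\,(r(g)+r(g'))/64 .$$
So for some $R\in2^{\mathbb Z}$, both samples lie in $A_R=\{R\le r<4R\}$ and $|\phi(g)-\phi(g')|\le\theta R/8$.

For each $R$, partition the sample space according to $H$ independent hashes $\lfloor\langle z,\phi(\cdot)\rangle/R+U\rfloor$, where $z$ is standard Gaussian and $U$ is uniform on $[0,1]$. Two images at distance $aR$ share one hash with probability $\mathbb E(1-a|z_1|)_+$. This is at least $1-a$, and it is at most $1/2$ when $a\ge1$. In particular, the pair above shares a cell with probability at least $e^{-\theta H/4}$.

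Let $C_R(g)$ be the cell containing $g$. Applying (B2) to the intersection of each cell with $A_R$ gives
$$P^2e^{-\theta H/4}\le\sum_R\mathbb E\sum_{\text{cells }C}\nu(C\cap A_R)^{1+\theta}\le\sum_R\mathbb E\big[\mathbf 1_{A_R}(g)\,\nu(C_R(g))^\theta\big].$$
Let $V=\nu\{g'':|\phi(g'')-\phi(g)|<r(g)\}$. For $g\in A_R$, the mean of $\nu(C_R(g))$ over the hashes is at most $V+2^{-H}$. Also, $\mathbb EV$ is the probability that one more reference sample would be strictly the nearest, which is at most $2^{-H}$ by exchangeability.

Each $g$ lies in at most two of the sets $A_R$. By concavity of $a\mapsto a^\theta$, the right side above is therefore at most $4\cdot2^{-\theta H}$. Since $\log2-\frac14\ge\frac25$, this proves (8). ∎

*Proof of Lemma 2.* Given $g$, the $\mu^j$ are independent, centered and bounded. Hoeffding's lemma gives (B1).

Let $P_jf=\mathbb E[f(g^j)\mid\vartheta^j]$, and let $\tilde g^j$ denote $g^j$ conditioned on its mask being $2$. Then $P_jf=\frac12f(0)+\frac12\mathbb E[f(\tilde g^j)\mid\vartheta^j]$, so
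$$\operatorname{Var}P_jf\le\tfrac14\operatorname{Var}f(\tilde g^j)\le\tfrac12\operatorname{Var}f(g^j).$$
Thus $P_j^*P_j\preceq T_\rho^2$, where $T_\rho f=\rho f+(1-\rho)\mathbb Ef$ and $\rho^2=1/2$. Tensor products preserve the order between positive operators. Hence $\|\mathbb E[f(g)\mid\vartheta]\|_2\le\|T_\rho^{\otimes}f\|_2$.

The General Hypercontractivity Theorem [22, Chapter 10] applies to products of finite probability spaces whose atoms have mass at least $\lambda$. It states that $\|T_\rho^\otimes f\|_2\le\|f\|_{2/(1+\theta)}$ whenever $\rho^2\le\frac{1-\theta}{1+\theta}\lambda^\theta$. Our $\theta$ satisfies this condition. Taking $f=\mathbf 1_A$ gives (B2). ∎

## B Proofs for Section 3

### B.1 Lemma 7 for matrices

With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$. We use two standard consequences [23; 24, Chapter 5], for $n\ge4$.

- An $\ell$-Lipschitz function $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{2\ell^2/(n-2)}$ under Haar measure.
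- The heat semigroup $\mathsf P_\tau$ generated by the Laplacian satisfies $\|\mathsf P_\tau f\|_2\le\|f\|_{1+e^{-(n-2)\tau/2}}$.

Write $\mathsf P_\tau f(U)=\mathbb Ef(QU)$, where $Q$ has the heat kernel law. For symmetric $B$, the sum of $[E,[E,B]]$ over an orthonormal basis of antisymmetric matrices $E$ equals $-nB+(\operatorname{tr}B)I$. Therefore
$$\mathbb E\,QBQ^\top=aB+(1-a)\frac{\operatorname{tr}B}nI,\qquad a=e^{-n\tau}.\tag{9}$$

Let $m=\lfloor d/N\rfloor\ge4$, and work in the leading $n\times n$ corner with $n=mN$. Put $\mathsf X=m^{-1/q}\operatorname{diag}(x)\otimes I_m$ and $\mathsf Y=m^{-1/q}\operatorname{diag}(y)\otimes I_m$. Let $\mathcal G_{\mathsf X}$ be the product of the special orthogonal groups of the eigenspaces of $\mathsf X$, and define $\mathcal G_{\mathsf Y}$ in the same way. All these eigenspaces have dimension at least $m$.

Let $\vartheta$ be Haar on $SO(n)$, and set $\mu=\vartheta\mathsf X\vartheta^\top$. To sample $g$, let $U=\vartheta O$ with $O$ Haar on $\mathcal G_{\mathsf X}$, draw $Q$ at time $\tau=1/(nN^2)$, and output
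$$g=a^{-1}QU\,\mathsf Y\,U^\top Q^\top .$$
Then $\|\mu\|_\star=1$ and $\|g\|_\star\le C/\gamma$. Averaging over $O$ replaces $y$ by $\bar y$. Since $\operatorname{tr}\mathsf Y=0$, equation (9) then gives $\|\mathbb E[g\mid\vartheta]-\mu\|_\star\le\delta$.

Note that $U$ is Haar and $\mu=U\mathsf XU^\top$. For $q=1$ we have $\mathsf Y^2\preceq C\mathsf X^2$, $\|\mu\|_{\rm op}\le1/m$ and $1-a\le N^{-2}$. By (9), $\mathbb E[gg^\top\mid\vartheta]\preceq C(\mu^2+n^{-2}I_n)$. The square root of this matrix has bounded trace.

For (B1), write $U=U_0O'$, where $O'$ is Haar on $\mathcal G_{\mathsf Y}$ and independent of $U_0$. The sample $g$ is a function of $(Q,U_0)$. Given these,
$$\langle\mu,v\rangle=\sum_k\langle O_k'\mathsf X_kO_k'^\top,v_k\rangle,$$
where $\mathsf X_k$ and $v_k$ are the diagonal blocks of $\mathsf X$ and $U_0^\top vU_0$ on the eigenspaces of $\mathsf Y$. The terms are independent. They are centered because $\operatorname{tr}\mathsf X_k=0$ by Lemma 6. The $k$th term is $2m^{-1/q}|v_k|$-Lipschitz in $O_k'$. Hence (B1) holds with $\varsigma^2=32m^{-1-2/q}$, which gives the required bound on $\varsigma\beta$.

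For (B2), put $f(U)=\mathbf 1_A(a^{-1}U\mathsf YU^\top)$. Then $\mathbb Ef=\nu(A)$ and $\Pr(g\in A\mid\vartheta)=\mathbb E[\mathsf P_\tau f(U)\mid\vartheta]$. Jensen's inequality and hypercontractivity give (B2) with $\theta=\tanh((n-2)\tau/4)\ge1/(10N^2)$. ∎

### B.2 Proof of Theorem 4

In this proof, constants may depend on everything except $d$.

**The case $p>2$.** Here $k_\star=\dim\mathcal B$. Average $B$ clipped gradients at the same point. For $q>1$, the spaces $\ell_q$ and $\mathcal S_q$ satisfy $\mathbb E\|\sum Y_i\|^q\le C\sum\mathbb E\|Y_i\|^q$ for independent centered $Y_i$ (see [5]). So the expected deviation of the average from its mean is at most $C\tau B^{-1/p}$. For $q=1$, Jensen's inequality and (2) bound the expected deviation $Z$ by $\operatorname{tr}(\mathbb EZZ^\top)^{1/2}\le G/\sqrt B$.

Choose $\tau$ and then $B$ so that the average has expected error at most $\epsilon/8$. Accumulate it one term at a time, rounding after each term to an $\epsilon/(8B)$-net of the ball of radius $\tau+\epsilon$. By volume, this takes $O(k_\star)$ bits. The result $m$ satisfies $\mathbb E\|m-\nabla F(w)\|_\star\le\epsilon/4$. Lemma 1 of [2] states that
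$$F(w-\eta m^\sharp)\le F(w)-\eta\|\nabla F(w)\|_\star+2\eta\|m-\nabla F(w)\|_\star+L\eta^2/2 .$$
Take $\eta=\epsilon/(2L)$ and sum over $\lceil8L\Delta/\epsilon^2\rceil$ rounds.

**The case $p<2$.** Consider one round of Algorithm 1, and let $\mu=\nabla F(w)$.

*The preconditioner gives descent.* We always have $\langle\mu,A\mu\rangle\ge0$. Suppose $\|\mu\|_q\ge\epsilon/2$. Take the SVDs $\mu/\|\mu\|_q=\sum_j\rho_jx_jy_j^\top$ and $g'/\|g'\|_q=\sum_i\lambda_iu_i'v_i'^\top$, keeping only positive singular values. The function
$$f(a)=\sum_{i,j}\langle u_i',x_j\rangle^2\lambda_i^a\rho_j^{q-a}$$
is log-convex, with $f(0)\le1$ and $f(q)\le1$. Hence $f(q-2)\ge f(2)^{e_q}$, where $e_q=\max(\frac{q-2}2,\frac2{q-2})$.

Now $\langle\mu,A\mu\rangle=\|\mu\|_q^2f(q-2)$. Since $\mu^\sharp=\sum_j\rho_j^{q-1}x_jy_j^\top$, Cauchy–Schwarz gives $f(2)\ge\langle g'/\|g'\|_q,\mu^\sharp\rangle^2$.

Let $s=\epsilon/(4G)$, and let $P$ be the probability that $\langle g',\mu^\sharp\rangle>s\|g'\|_q$. By Hölder's inequality, $\epsilon/2\le\mathbb E\langle g',\mu^\sharp\rangle\le sG+GP^{1/\mathfrak q}$. So $P\ge s^{\mathfrak q}$, and
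$$\mathbb E\langle\mu,A\mu\rangle\ge\Gamma_0:=\tfrac14\epsilon^2s^{\mathfrak q+2e_q}.$$

*Truncation adds little bias.* Let $\bar Z=\sum_iP_iZ_i$. Let $\Pi_a$ be the spectral projection of $M$ on $[2^a,2^{a+1})$, and let $\hat g_a$ be the part of $\hat g$ with singular values in that interval. Then
$$A\hat g-\bar Z=\sum_{j>r}\sum_aA\Pi_{a+j}\hat g_a .$$
For fixed $j$, the terms have orthogonal row spaces and orthogonal column spaces. They satisfy $\|A\Pi_{a+j}\hat g_a\|_p\le2^{1-j}\|M^{q-1}\Pi_{a+j}\|_p$. Since $\|M^{q-1}\|_p\le1$, we get $\|A\hat g-\bar Z\|_p\le2^{1-r}$. Also, Hölder's inequality gives $\|Av\|_p\le\|v\|_q$ for every $v$.

*Sampling adds little variance.* This step is Maurey's empirical method [25]. Each $Z_i$ has rank at most one, and $A_i^2\preceq(2^{r+1}\sigma_i)^{q-2}A$. Therefore
$$\sum_iP_i\|Z_i\|_p^2\le\tau^q\sum_i\sigma_i^{2-q}|A_iu_i|^2\le\tau^q2^{(r+1)(q-2)}\operatorname{tr}A\le C_{\tau,r}\,d^{2/q}.$$
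Start at $w-\eta\bar Z$, and add the $n$ independent centered terms $-\frac\eta n(Z_i-\bar Z)$ one at a time. By smoothness, this raises the expected objective by at most $\frac{2L\eta^2}n\sum_iP_i\|Z_i\|_p^2\le C_{\tau,r}\eta^2$.

Since $\hat g$ and $g'$ are independent, the three estimates show that the next iterate $w'$ satisfies
$$\mathbb EF(w')\le F(w)-\eta\Gamma_0\mathbf 1_{\|\mu\|_q\ge\epsilon/2}+\eta G\big(G^{\mathfrak p}\tau^{1-\mathfrak p}+2^{1-r}\big)+C_{\tau,r}\eta^2 .$$
Choose $\tau$ and $r$ large, then $\eta$ small, then the number of rounds large. The expected fraction of rounds with $\|\mu\|_q\ge\epsilon/2$ is then at most $\epsilon/(2G)$. This suffices, because $\|\mu\|_q\le G$ always.

To count bits, first discard the singular values of $\hat g$ below $2^{-r}/d$. This adds at most $2^{-r}$ to the bias, and makes every stored number polynomially bounded in $d$. Store $\lfloor\log_2\sigma_i\rfloor$ exactly, and store the other numbers with $O(\log 2d)$ bits each. Rounding then changes the update by an arbitrarily small constant multiple of $\eta$, which is harmless because $F$ is $G$-Lipschitz. A triplet costs $O(\log2d)$ bits for vectors and $O(d\log2d)$ bits for matrices. The total is $O(k_\star\log2d)$. ∎

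### B.3 Proof of Proposition 5

For $t\in(0,1]$ we have $|t-t^{q-1}|\le|q-2|/\max(1,q-1)\le4\gamma$. Let $a=\sum\sigma_iu_iv_i^\top$ and $b=\sum\rho_jx_jy_j^\top$ have dual norm one. Then
$$|\langle a,b^\sharp\rangle-\langle b,a^\sharp\rangle|\le4\gamma\sum_{i,j}(\sigma_i^q+\rho_j^q)\,|\langle u_i,x_j\rangle\langle v_i,y_j\rangle|\le8\gamma,$$
because the last factor has row and column sums at most one.

Use the update $w\leftarrow w-\eta\|\hat g\|_\star\hat g^\sharp$, where $\hat g$ is the gradient clipped to norm $\tau$. The inequality above gives
$$\mathbb E\langle\nabla F,\|\hat g\|_\star\hat g^\sharp\rangle\ge\|\nabla F\|_\star\big(\|\nabla F\|_\star-G^{\mathfrak p}\tau^{1-\mathfrak p}-8\gamma G\big).$$
By smoothness and Jensen's inequality, $\bar a=\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|_\star$ satisfies
$$\bar a\big(\bar a-G^{\mathfrak p}\tau^{1-\mathfrak p}-8\gamma G\big)\le\frac\Delta{\eta T}+\frac{L\eta\tau^2}2 .$$
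Choose $\tau$ large, then $\eta$ small, then $T$ large. ∎

## C A Chain with Few Active Links

*Proof of Lemma 10.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use a variant of the link function of [17]:
$$\Gamma(z',z)=\psi(z')(1+\tanh z)-\psi(-z')(1-\tanh z).$$
It satisfies $|\Gamma|\le2$, $\partial_{z'}\Gamma\ge0$ and $\partial_z\Gamma=\psi(|z'|)\tanh'z$. Both partial derivatives vanish when $z'=0$.

Fix a power of two $B\ge80\|\psi'\|_\infty$. The chain has $J$ consecutive segments. Each consists of $A$ *short* links of length $1$, followed by *long* links of lengths $2,4,\dots,BA$. If link $k$ has length $\ell_k$, put $z_k=y_k/\ell_k$ and $\Gamma_k=\ell_k\Gamma(z_{k-1},z_k)$, with $z_0=1$.

Let $Z_j$ be the last $z$-coordinate of segment $j$. Let $\Sigma_j$ be the sum of $\Gamma_k$ over the short links of that segment. Define
$$e_j=\psi(|Z_j|-1),\qquad W_j=e_1\cdots e_{j-1}(1-e_j),$$
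$$\Phi=\sum_jW_j\Sigma_j+\sum_{k\text{ long}}\Gamma_k+BA\sum_j\tanh^3Z_j .$$
Then $\sum_jW_j\le1$ and $|\Phi|\le CJA$.

For fixed $\Sigma_j$, the sum $\sum_jW_j\Sigma_j$ is affine in each $e_i$ and is bounded by $2A$ on $[0,1]^J$. So differentiating the weights contributes at most $4A\|\psi'\|_\infty/(BA)\le1/20$ in absolute value to any partial derivative of $\Phi$, and it affects only $J$ coordinates. Every other contribution to a partial derivative is nonnegative.

*Part 1.* The partial derivatives beyond $k$ vanish by the properties of $\Gamma$, and because $e_j$ and $\tanh^3Z_j$ have zero derivative at $Z_j=0$.

Since $Z_J=0$, there is a first segment $j$ with $|Z_j|<2$. There are two cases.

- If $|Z_j|\ge1$, then $(\tanh^3)'(Z_j)\ge0.19$.
- If $|Z_j|<1$, then $W_j=1$. The first link $i$ of the segment with $|z_i|<1$ has $|z_{i-1}|\ge1$, so $\partial_i\Gamma_i\ge\tanh'1\ge0.4$.

In both cases some partial derivative of $\Phi$ exceeds $1/10$. The upper bound on $|\nabla\Phi|$ is proved next.

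*Part 2.* We claim that for every $v\in[-1,1]^K$,
$$\|\nabla\Phi\|_\infty,\ \|\nabla^2\Phi\|_{\rm op},\ \|\nabla^3\Phi[v]\|_{\rm op}\le C,\qquad\|\nabla\Phi\|_1\le CA,\qquad|\nabla^2\Phi\,v|\le C\sqrt A.\tag{10}$$

First consider the terms in which no derivative falls on a weight $W_j$. Since $1\le\ell_k\le2\ell_{k-1}$, each $\Gamma_k$ has bounded partial derivatives of orders one to three. It depends only on two adjacent coordinates. The terms $BA\tanh^3Z_j$ have the same properties. The coefficients of all these terms lie in $[0,1]$, and for large $A$ they sum to at most $A+J(1+\log_2BA)\le2A$. Hence these terms obey (10).

For the other terms, $i\ge1$ derivatives of $W_j$ along directions in $[-1,1]^K$ give a factor $O_J(A^{-i})$. The accompanying factor from $\Sigma_j$ is $O(A)$. It improves to $O(\sqrt A)$ if $\Sigma_j$ is differentiated along a Euclidean unit vector. So these terms add $O_J(A^{-1/2})$ to the operator norms, and $O_J(1)$ to $\|\nabla\Phi\|_1$ and $|\nabla^2\Phi\,v|$. As shown above, they add at most $1/20$ to $\|\nabla\Phi\|_\infty$. This proves (10) for large $A$.

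In particular, $|\nabla\Phi|^2\le\|\nabla\Phi\|_1\|\nabla\Phi\|_\infty\le CA$. The sum in the definition of $\Psi$ is bounded by $\|\nabla\Phi\|_1\le CJA/D$, which gives the range of $\Psi$.

With $v=\tanh r$, the gradient of $\Psi$ has the blocks $\nabla\Phi/D+\nabla^2\Phi\,v$ and $(\partial_k\Phi\tanh'r_k)_k$. Its Hessian has the blocks
$$\nabla^2\Phi/D+\nabla^3\Phi[v],\qquad\nabla^2\Phi\operatorname{diag}(\tanh'r),\qquad\operatorname{diag}(\partial_k\Phi\tanh''r_k).$$
The required bounds now follow from (10).

*Part 3.* The function $\Psi$ is a finite sum of products of bounded functions of single coordinates, and all derivatives of these functions decay exponentially. So $x_i\partial_i\Psi$, $x_i\partial_i\partial_j\Psi$ and $x_ix_j\partial_i\partial_j\Psi$ are bounded for all $i$ and $j$. ∎
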